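# GATE: The Strong-FWER Error Budget When Blocks Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-separable multiple test decides each hypothesis from the $p$-values in its block, with block levels adding up to $\alpha$. Dubey and Huo found the most powerful such test for blocks of three. We ask what replaces this budget when each decision has its own list of other $p$-values, and whether disjoint blocks are the best lists of a given length. For independent $p$-values, one polytope governs both a finite-sample power ceiling and an explicit procedure, GATE (Graph-Aware Testing with Error budgets), that controls the strong family-wise error rate (FWER). For Gaussian alternatives the two match at small per-test levels, with three consequences: (i) the optimal power on a graph is asymptotically Bonferroni's multiplied by the fractional chromatic number; (ii) on an undirected graph, block procedures are asymptotically optimal for every weighted power objective if and only if the graph is perfect; and (iii) with $d$ other $p$-values per decision, the effective number of tests can be divided by exactly $d+1$, $2d+1$ or $(d+1)^{d+1}/d^d$, according as the lists are mutual, fixed or unrestricted. Result (iii) needs a condition that rules out gains from shared lotteries. For three $p$-values per decision, the factors are $3$, $5$ and $27/4$.

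*Keywords:* multiple testing; strong family-wise error rate; block separability; fractional chromatic number; perfect graphs.

## 1 Introduction

Hypotheses often have natural companions, such as other tissues for a gene, adjacent doses, or nearby sensors. When the companions form disjoint triples, the BOOST procedure of Dubey and Huo (2026a) maximizes average power among rules that test each triple separately and divide $\alpha$ among the triples.

That class combines two restrictions. Each decision uses few $p$-values, and the sets used form a partition. Adjacent doses and nearby sensors satisfy only the first. This paper determines the attainable power when the second is dropped.

Related work falls into four groups.

*(i) Objective-driven testing* (Rosset et al., 2022; Dubey and Huo, 2025, 2026b) optimizes power when every decision sees every $p$-value. BOOST extends this to disjoint blocks, and Dubey and Huo (2026c) treat quantized $p$-values.

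*(ii) Testing with local information* includes QuTE (Ramdas et al., 2017), whose network model is the closest to ours. QuTE controls the false discovery rate and gives no power ceiling over all local rules. The preprint *Local Simultaneous True-Discovery Bounds* (2026) studies admissibility under information restrictions.

*(iii) Dependency-graph methods* (Nguyen and Fithian, 2025) also use independent sets. Their edges represent unknown dependence and cost power, whereas ours represent access to data and add power.

*(iv) Consistency requirements* in clinical trials (Song and Chi, 2007; Alosh and Huque, 2009) allow a claim only if a companion $p$-value passes a lenient threshold. Our hard gate has this form. Its factor $1-\epsilon$ resembles the one in adaptive Bonferroni procedures (Finner and Gontscharuk, 2009).

To our knowledge, the optimal power for overlapping lists and the best lists of a given length have not been determined.

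**Our contributions.**

- **A budget for arbitrary lists.** On a graph, the levels need to fit within $\alpha$ only along independent sets. Theorems 3.1 and 3.2 give finite-sample sufficiency and necessity statements, and Theorem 3.5 shows that they match asymptotically.
- **When blocks suffice.** The limiting gain over Bonferroni is the fractional chromatic number. Blocks are optimal for all weights exactly on perfect graphs (Corollary 3.6).
- **The best lists.** Disjoint blocks are optimal among mutual lists, tournaments among fixed lists, and randomly drawn blocks among all lists (Theorem 3.7). With three $p$-values per decision, the last two raise BOOST's effective level by asymptotic factors of $5/3$ and $9/4$.

## 2 Preliminaries and Problem Formulation

### 2.1 Testing model

The $p$-values $u_1,\dots,u_K$ are independent. Under $\mathbb P_S$, the set of true nulls is $S\subseteq[K]$. Then $u_i$ is uniform for $i\in S$, and otherwise has a non-increasing density $g_i$ with distribution function $G_i$.

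A procedure $\vec D\in\{0,1\}^K$ is *valid* if $\mathbb P_S(D_i=1\text{ for some }i\in S)\le\alpha$ for every $S$. As in BOOST, power is measured at the complete alternative:
$$\mathrm{Pow}_i=\mathbb P_\emptyset(D_i=1),\qquad \Pi_K=\frac1K\sum_i\mathrm{Pow}_i .$$
We write $\tau=-\log(1-\alpha)$, and drop the subscript on $g_i,G_i$ when the alternatives agree.

In the *Gaussian model*, $u_i=\bar\Phi(X_i)$, where $\bar\Phi=1-\Phi$ and $X_i\sim N(\theta_i,1)$ with $\theta_i>0$ under the alternative. Let $\varphi=\Phi'$, $m=\varphi/\bar\Phi$ and $z_a=\bar\Phi^{-1}(a)$. Then
$$G_i(a)=\Phi(\theta_i-z_a),\qquad g_i(a)=e^{\theta_iz_a-\theta_i^2/2}.$$
We also use the hazard ratio
$$\rho_i(a)=\frac{g_i(a)(1-a)}{1-G_i(a)}=\frac{m(\theta_i-z_a)}{m(-z_a)}.$$
The *effective level* $\ell_i=G_i^{-1}(\mathrm{Pow}_i)$ is the level at which a stand-alone test of $H_i$ has the same power.

### 2.2 Target problem: local procedures

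A *design* $\mathcal N$ assigns to each $i$ a non-empty family $\mathcal N_i$ of *lists* $N\subseteq[K]\setminus\{i\}$. Procedures may use finitely many mutually independent random seeds $\omega$, independent of the data.

**Definition 2.1 (Local procedures).** A procedure is *$\mathcal N$-local* if
$$\{D_i=1\}=\bigcup_{N\in\mathcal N_i}A_{i,N},$$
where each event $A_{i,N}$ is determined by $(u_i,u_N,\omega)$. It has *load* $\Delta$, a positive integer, if each seed and each $u_j$ enters the events $(A_{i,N})_N$ for at most $\Delta$ indices $i$, not counting $i=j$.

Thus every rejection must be justified by one permitted list. The list may be fixed, random, read sequentially, or picked after seeing all the data. BOOST has load $2$. Load $K$ is no restriction.

**Definition 2.2 (Budget polytope).** $\mathcal P(\mathcal N)$ is the set of vectors $x$ that can be written as $x_i=\sum_{N\in\mathcal N_i}x_{i,N}$ with $x_{i,N}\ge0$ and
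$$\mathrm{cut}_x(S):=\sum_{i\in S}\ \sum_{N\in\mathcal N_i:\,N\cap S=\emptyset}x_{i,N}\le1\qquad\text{for all }S\subseteq[K].\tag{1}$$

In a *graph design*, each $i$ has a single list $N_i$. Its graph $\Gamma$ joins $i$ and $j$ if $j\in N_i$ or $i\in N_j$. The design is *mutual* if these two conditions are equivalent.

The set $\{i\in S:N_i\cap S=\emptyset\}$ is independent in $\Gamma$, and equals $S$ when $S$ is independent. So for graph designs the polytope is
$$\mathcal P(\Gamma)=\Big\{x\ge0:\ \sum_{i\in I}x_i\le1\text{ for every independent set }I\Big\}.$$
By linear programming duality, $\max_{x\in\mathcal P(\Gamma)}\sum_ix_i$ is the fractional chromatic number $\chi_f(\Gamma)$. For disjoint blocks, an independent set has at most one member per block, and we recover the budget of BOOST.

## 3 Main Result

We first construct a procedure for each point of the polytope. We then bound the power of every local procedure, and finally optimize the design. Proofs are in Appendix S2.

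### 3.1 A gated procedure for an arbitrary design

> **Algorithm 1 (GATE).**
>
> **Input:** weights $x_{i,N}$ satisfying (1), and $\epsilon\in(0,1)$. Set $c=1-\epsilon$. For a mutual design one may instead take $\epsilon=1/2$ and $c=1$.
>
> 1. Set $a_i=1-e^{-c\tau x_i}$. If $x_i=0$, never reject $H_i$.
> 2. Independently of the data, draw lists with $\Pr(N_i=N)=x_{i,N}/x_i$. Any joint law is allowed.
> 3. Use one of the following two rules for all hypotheses.
>    - **Hard gate.** Reject $H_i$ if $u_i\le a_i$ and $u_j\le\epsilon$ for all $j\in N_i$.
>    - **Linear gate** (Gaussian model). Put $L=\log(1/\epsilon)$, $\lambda_{ij}=L/(m(z_{a_i})\theta_j)$ and $\sigma_i=(1-\sum_{j\in N_i}\lambda_{ij}^2)^{1/2}$, assumed real. Reject $H_i$ if
>    $$\sigma_iX_i+\sum_{j\in N_i}\lambda_{ij}(X_j-\theta_j)\ge z_{a_i}.$$

We call the hard gate with $\epsilon=1/2$ and $c=1$ the *sign rule*. On an undirected graph with independence number $n$, one instance is: apply the Šidák correction for $n$ tests, and reject only where all neighbouring statistics point in the hypothesized direction.

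### 3.2 Validity in finite samples

**Theorem 3.1 (Validity of GATE).** Both versions of Algorithm 1 are valid. The hard gate remains valid whenever the null $p$-values are mutually independent and super-uniform, with no assumption on the others.

The hard gate therefore needs no estimate of $g_i$. If one takes $a_i=c\alpha x_i$ instead, it needs independence only among the nulls within each set $\{i\}\cup N$.

### 3.3 A power ceiling for every local procedure

For load $\Delta$, define
$$\psi_i(y)=G_i\big(1-(1-y)^{1/\Delta}\big),\qquad 0\le y\le1,$$
and let $\widehat\psi_i$ be its least concave majorant. This majorant is non-decreasing and vanishes at $0$.

**Theorem 3.2 (Power ceiling).** Let $\vec D$ be valid and $\mathcal N$-local, with load $\Delta$.

1. There is $t\in\tau\mathcal P(\mathcal N)$ with $\Delta t_i\le1$ and $\mathrm{Pow}_i\le\widehat\psi_i(\Delta t_i)$ for all $i$.
2. For a graph design, there is $t\in\tau\mathcal P(\Gamma)$ with $\mathrm{Pow}_i\le\widehat\psi_i(1-e^{-\Delta t_i})$ for all $i$.
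3. For a graph design in the Gaussian model with common $\theta$, put $a=1-(1-\alpha)^{\chi_f(\Gamma)/K}$. If $\rho(a)\ge\Delta$, then $\Pi_K\le G(a)$.

No monotonicity or symmetry of $\vec D$ is assumed, and $\vec D$ may use the true $g_i$. The two theorems extend BOOST's allocation problem to overlapping neighbourhoods.

**Corollary 3.3 (Finite-sample allocation).** In the Gaussian model, take a mutual design of maximum degree $d\le\Delta$, and suppose $\rho_i(\alpha)\ge\Delta$ for all $i$. Let
$$M=\max\Big\{\frac1K\sum_iG_i(a_i):\ a\in[0,1]^K,\ \prod_{i\in I}(1-a_i)\ge1-\alpha\text{ for every independent }I\Big\}.$$
Every valid local procedure with load $\Delta$ has $\Pi_K\le M$. The sign rule at a maximizing allocation has $\Pi_K\ge\Phi(\min_i\theta_i)^d\,M$.

At $\alpha=0.05$, the hazard condition holds for $\Delta\le9$ whenever all $\theta_i\ge2$. On a square lattice with all $\theta_i\ge3$, the sign rule thus attains more than $99\%$ of the power of any valid deterministic local procedure, for every $K$.

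**Remark 3.4 (Why load matters).** Take empty lists, and let each of $K/\Delta$ groups of size $\Delta$ share an independent random threshold $\beta$. This is valid if $\mathbb E(1-\beta)^\Delta=(1-\alpha)^{\Delta/K}$. The best such lottery has power exactly $\widehat\psi(1-(1-\alpha)^{\Delta/K})$. By Lemma S1.1, it beats Šidák's rule precisely when $\rho(a)<\Delta$. So the condition in Theorem 3.2(3) is sharp.

### 3.4 Attainable levels and perfect graphs

Let $\mathcal A_\alpha$ be the set of $x\ge0$ for which some valid $\mathcal N$-local procedure with load $\Delta$ has $\ell_i\ge\alpha x_i$ for all $i$.

**Theorem 3.5 (The attainable region).** In the Gaussian model, let $0<\theta_-\le\theta_i\le\theta_+$. Suppose that lists have at most $d$ members, and that each index occurs in the lists of at most $\Delta$ hypotheses. There are $C$ and $\alpha_0>0$, depending only on $(d,\Delta,\theta_-,\theta_+)$, such that for $\alpha\le\alpha_0$,
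$$\Big(1-C\,\frac{(\log z_\alpha)^2}{z_\alpha}\Big)\mathcal P(\mathcal N)\ \subseteq\ \mathcal A_\alpha\ \subseteq\ (1+C\alpha)\,\mathcal P(\mathcal N).$$

For fixed $K$ we may take $d=\Delta=K$, which covers every design and every local procedure. The limiting region does not depend on the signal strengths.

In a mutual design, a *block procedure* partitions $\Gamma$ into cliques. It tests each clique from its own $p$-values at strong-FWER level $\alpha_b$, with $\sum_b\alpha_b\le\alpha$. This is the class $\mathfrak D_{\mathrm{sep}}$ of Dubey and Huo, with the partition and block sizes also free.

**Corollary 3.6 (When blocks are optimal).** Fix a graph design and a common $\theta>0$, and let $\alpha\to0$. Suprema are over all valid local procedures.

1. For all weights $w\ge0$, we have $\sup\sum_iw_i\mathrm{Pow}_i/G(\alpha)\to\max_{x\in\mathcal P(\Gamma)}w\cdot x$. In particular,
$$\frac{\sup\Pi_K}{G(\alpha/K)}\longrightarrow\chi_f(\Gamma).$$
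2. For a mutual design, block procedures attain the limit in part 1 for every $w\ge0$ if and only if $\Gamma$ is perfect.

The optimal triple used by BOOST thus has asymptotically three times Bonferroni's power. On a five-cycle, the optimal factor is $5/2$, while blocks give $2$.

The worst ratio over $w$ is the imperfection ratio of Gerke and McDiarmid (2001). It is unbounded, since triangle-free graphs can have arbitrarily large $\chi_f$ (Larsen et al., 1995).

### 3.5 Power-optimal choice of lists

We now let $K\to\infty$, allowing $\alpha$ to stay fixed. The *gain* of a procedure is
$$\gamma=\frac K\tau\,G^{-1}(\Pi_K).$$
Asymptotically, the procedure has the effective level of Šidák's rule for $K/\gamma$ tests. For fixed $\theta$, a finite limit of $\gamma$ is also the limiting ratio of its expected discoveries to those of Šidák's rule.

**Theorem 3.7 (Three sharp constants).** Fix $d\ge1$ and $\theta_->0$. Let $K\to\infty$ in the Gaussian model, where $\alpha\le1/2$, the common $\theta\ge\theta_-$ and the load $\Delta$ may depend on $K$. Assume
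$$\Delta\to\infty,\qquad \Delta=o(K/\alpha),\qquad \Delta=o\big(\rho(\alpha/K)\big).\tag{2}$$
Among valid local procedures with load $\Delta$ and lists of at most $d$ members, the supremum of $\gamma$ has the following limit $\kappa$.

| Designs allowed | $\kappa$ | An asymptotically optimal design |
|---|---|---|
| Mutual designs | $d+1$ | Disjoint blocks of size $d+1$ |
| Graph designs | $2d+1$ | Disjoint circles of size $2d+1$, each member listing the next $d$ |
| All designs | $(d+1)^{d+1}/d^d$ | Blocks of size $d+1$, drawn at random within large groups |

Linear gates attain each limit. If $\theta\to\infty$, the sign rule attains the first limit, and hard gates with any fixed $\epsilon$ attain $(1-\epsilon)\kappa$ in the other two cases.

Condition (2) always holds for $\Delta=\lceil\log K\rceil$. It also holds with no load restriction ($\Delta=K$) if $\alpha\sqrt{\log(K/\alpha)}\to0$ and Bonferroni's power stays bounded away from zero.

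The third constant has a simple explanation when $d=2$. An optimal triple at a small level can spend almost all its error on the case of exactly one null. A fixed partition may have exactly one null in every block. Under a random partition, the expected fraction of such blocks is asymptotically at most $\max_p3p(1-p)^2=4/9$. The block levels can therefore add up to about $9\alpha/4$. The theorem shows that no way of selecting two supporting $p$-values does better under (2), even after seeing the data.

## 4 Numerical Comparison

Table 1 evaluates closed-form powers at BOOST's reference setting, $K=30$ and $\alpha=0.05$. Hard gates have power $G(a)G(\epsilon)^2$, and linear gates have power $\Phi(\sigma\theta-z_a)$. The weights are $x_i=1/10$ for fixed triples and $x_i=1/6$ for circles of five. For a uniformly random partition into triples,
$$1/x_i=\max_s\,s\binom{30-s}2\Big/\binom{29}2=\frac{950}{203}.$$

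**Table 1.** Average power $\Pi_K$. Each decision uses at most three $p$-values.

| | $\theta=1$ | $\theta=2$ | $\theta=3$ | $\theta=4$ |
|---|---|---|---|---|
| Šidák | 0.027 | 0.177 | 0.529 | 0.858 |
| Fixed triples, sign rule | 0.041 | 0.272 | 0.665 | 0.924 |
| Fixed triples, linear gate ($\epsilon=1/2$, $c=1$) | 0.052 | 0.275 | 0.660 | 0.922 |
| *Ceiling for BOOST (Theorem 3.2)* | *0.058* | *0.285* | *0.667* | *0.924* |
| Circles of five, hard gate ($\epsilon=1/4$) | 0.027 | 0.257 | 0.681 | 0.934 |
| Random triples, hard gate ($\epsilon=1/3$) | 0.038 | 0.292 | 0.704 | 0.940 |

The first version of Dubey and Huo (2026a) reports $0.765$ at signal strength $3$, which exceeds this ceiling. Their revised version reports $0.649$.

*Finding:* at $\theta=2,3,4$, the sign rule is close to BOOST's ceiling and random triples exceed it, both without knowing $g$. At $\theta=1$, hard gates are costly, and the asymptotic ordering of the designs is not visible.

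## 5 Discussion and Outlook

The budget $\sum_b\alpha_b\le\alpha$ is the disjoint-clique case of (1). For graph designs, the results also describe clustered signals, because $\mathbb P_S(D_i=1)=\mathrm{Pow}_i$ whenever $S$ misses $\{i\}\cup N_i$.

**Limitations.** The ceilings assume independence. The sharp limits are proved for untruncated Gaussian alternatives, and the proved rate of convergence is slow. Linear gates need the true $\theta_i$. With random lists, the FWER averages over the draw, which must be made independently of the data. Random lists also discard any alignment between blocks and signals.

**Extensions.** The corresponding constants for bounded alternative densities remain open, as do those for an objective in which a positive fraction of nulls is scattered at random.

## References

- Alosh, M. and Huque, M. F. (2009). A flexible strategy for testing subgroups and overall population. *Stat. Med.* 28.
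- Caro, Y. (1979). New results on the independence number. Technical report, Tel Aviv University.
- Chvátal, V. (1975). On certain polytopes associated with graphs. *J. Combin. Theory B* 18.
- Dubey, P. and Huo, X. (2025). Most powerful test with exact family-wise error rate control. arXiv:2512.14131.
- Dubey, P. and Huo, X. (2026a). BOOST: Power-optimal strong-FWER testing for block-structured multiplicity. arXiv:2605.27664.
- Dubey, P. and Huo, X. (2026b). Optimal multiple testing under family-wise error control. arXiv:2604.10986.
- Dubey, P. and Huo, X. (2026c). Federated multiple testing with quantized $p$-values under family-wise error control. arXiv:2609.19708.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Finner, H. and Gontscharuk, V. (2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. *JRSS B* 71.
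- Gerke, S. and McDiarmid, C. (2001). Graph imperfection I. *J. Combin. Theory B* 83.
- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- Larsen, M., Propp, J. and Ullman, D. (1995). The fractional chromatic number of Mycielski's graphs. *J. Graph Theory* 19.
- *Local Simultaneous True-Discovery Bounds* (2026). arXiv:2612.07282.
- Lovász, L. (1972). Normal hypergraphs and the perfect graph conjecture. *Discrete Math.* 2.
- Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.
- Ramdas, A., Chen, J., Wainwright, M. J. and Jordan, M. I. (2017). QuTE: Decentralized multiple testing on sensor networks with false discovery rate control. *IEEE CDC*; arXiv:2210.04334.
- Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *JRSS B* 84.
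- Song, Y. and Chi, G. Y. H. (2007). A method for testing a prespecified subgroup in clinical trials. *Stat. Med.* 26.
- Wei, V. K. (1981). A lower bound on the stability number of a simple graph. Bell Laboratories technical memorandum.

# Supplementary Material

## S1 Cited results and Gaussian lemmas

We use three published results.

- **Harris (1960).** If $E_1,\dots,E_n$ are increasing events in independent real random variables, then $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.
- **Finner (1992).** Let $F_1,\dots,F_n\ge0$ be functions of independent random variables, each variable entering at most $\Delta$ of the functions. Then $\mathbb E\prod_iF_i\le\prod_i\|F_i\|_\Delta$, where $\|F\|_\Delta=(\mathbb EF^\Delta)^{1/\Delta}$.
- **Lovász (1972), Chvátal (1975), building on work of Fulkerson.** $\mathcal P(\Gamma)$ is the convex hull of the indicator vectors of cliques, including the empty clique, if and only if $\Gamma$ is perfect.

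We also use the standard Mills-ratio facts: $(\log\bar\Phi)'=-m$, $0<m'<1$, $m(x)>x$, and $m(x)\sim x$ as $x\to\infty$. They have three consequences.

First, $\rho(a)$ increases with $\theta$, because $m$ is increasing. It decreases with $a$, because $(\log m)''=m'-1<0$. Also $\rho\ge g$, because $G(a)\ge a$.

Second, $m(-z_a)\sim a\sqrt{2\log(1/a)}$ as $a\to0$. Together with the first point, this verifies the two examples given for condition (2).

Third, for fixed $\theta$,
$$G(xa)/G(a)\to x\quad\text{as }a\to0,\text{ uniformly for bounded }x\ge0.\tag{3}$$
Indeed, for fixed $x>0$, the identity $\int_{z_{xa}}^{z_a}m=\log x$ gives $z_{xa}-z_a\to0$. Hence $g(xa)/g(a)\to1$, and l'Hôpital's rule applies. Monotonicity in $x$ gives uniformity.

**Lemma S1.1 (When lotteries do not help).** In the Gaussian model, let $0<a<1$ and $y=1-(1-a)^\Delta$. Then $\widehat\psi(y)=G(a)$ if and only if $\rho(a)\ge\Delta$.

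*Proof.* For $\Delta=1$ both statements hold, so let $\Delta>1$. We have $\psi(y)=G(a)$ and $\psi'(y)=g(a)/(\Delta(1-a)^{\Delta-1})$. Thus
$$\log\psi'(y)=\theta z_a-(\Delta-1)\log\Phi(z_a)+\text{const},$$
which is strictly convex in $z_a$. Since $z_a$ is monotone in $y$, there is $y_0\in[0,1]$ such that $\psi$ is concave on $[0,y_0]$ and strictly convex on $[y_0,1]$.

Let $T$ be the tangent to $\psi$ at $y$. Then $\widehat\psi(y)=\psi(y)$ if and only if $T\ge\psi$ on $[0,1]$. Moreover,
$$T(1)=G(a)+g(a)(1-a)/\Delta,$$
so $T(1)\ge\psi(1)=1$ if and only if $\rho(a)\ge\Delta$. This proves necessity.

Conversely, suppose $T(1)\ge1$. Strict convexity excludes $y\ge y_0$, so concavity gives $T\ge\psi$ on $[0,y_0]$. On $[y_0,1]$, the convex function $\psi-T$ is non-positive at both endpoints, hence throughout. ∎

**Lemma S1.2 (Cost of a linear gate).** Let lists have at most $d$ members, and let $\max_i\theta_i/\min_j\theta_j^2\le\Theta$. Suppose that $z_{a_i}\ge z\ge1$ and $\eta:=d\Theta L^2/z\le\min(1,1/\Theta)$. Then $\sigma_i$ is real and $\ell_i\ge a_ie^{-2\eta}$.

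*Proof.* Write $m_i=m(z_{a_i})\ge z$. Since $1/\min_j\theta_j\le\Theta$,
$$\sum_{j\in N_i}\lambda_{ij}^2\le dL^2\Theta^2/z^2\le\Theta\eta\le1.$$
Given the list, the power is $\Phi(\sigma_i\theta_i-z_{a_i})=G_i(\bar\Phi(z_{a_i}+\delta))$, where
$$\delta=(1-\sigma_i)\theta_i\le(1-\sigma_i^2)\theta_i\le d\Theta L^2/m_i^2.$$
Hence $\delta\le m_i\delta\le\eta\le1$. Because $m'<1$,
$$\log\bar\Phi(z_{a_i}+\delta)\ge\log a_i-m_i\delta-\delta^2/2\ge\log a_i-2\eta.$$
This holds for every list, so $\mathrm{Pow}_i\ge G_i(a_ie^{-2\eta})$. ∎

**Lemma S1.3 (Cost of a hard gate).** Fix $d$ and $\epsilon$. If $\theta\to\infty$ and $a\to0$, at any relative rate, then $G^{-1}(G(a)G(\epsilon)^d)/a\to1$.

*Proof.* The ratio is at most $1$. Fix $\eta\in(0,1)$, and put $z=z_a$ and $z'=z_{(1-\eta)a}$. Since $\int_z^{z'}m\ge\eta$ and $m(z')\sim z$, eventually $z'-z\ge\eta/(2z)$. Therefore
$$\log\frac{G(a)}{G((1-\eta)a)}=\int_z^{z'}m(v-\theta)\,dv\ge\frac\eta2\cdot\frac{m(z-\theta)}z.$$
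Eventually $-\log G(\epsilon)\le\varphi(\theta-z_\epsilon)$. So it suffices to show that $\varphi(\theta-z_\epsilon)=o(m(z-\theta)/z)$.

If $\theta\le z/2$, then $m(z-\theta)/z\ge1/2$, while $\varphi(\theta-z_\epsilon)\to0$. If $\theta>z/2$, then once $z\ge z_\epsilon+1$, the monotonicity of $m$ and $m\ge\varphi$ give
$$\frac{m(z-\theta)}z\ge\frac{\varphi(\theta-z_\epsilon-1)}{2\theta}=\varphi(\theta-z_\epsilon)\,\frac{e^{\theta-z_\epsilon-1/2}}{2\theta}.$$
The last factor tends to infinity. ∎

## S2 Proofs of the main-text results

### S2.1 Proof of Theorem 3.1

Fix the null set $S$, condition on the lists, and write $k_i=|N_i\cap S|$.

*Step 1: individual errors.* For $i\in S$, the event $\{D_i=1\}$ is contained in an event $E_i$ that is decreasing in the $p$-values and has probability at most $a_i\epsilon^{k_i}$.

For the hard gate, take $E_i=\{u_i\le a_i,\ u_j\le\epsilon\text{ for all }j\in N_i\cap S\}$. This event involves null $p$-values only.

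For the linear gate, take $E_i=\{D_i=1\}$. The statistic has non-negative coefficients, variance $1$ and mean $-k_iL/m(z_{a_i})$. Concavity of $\log\bar\Phi$ gives
$$\Pr(E_i)=\bar\Phi\big(z_{a_i}+k_iL/m(z_{a_i})\big)\le a_ie^{-k_iL}=a_i\epsilon^{k_i}.$$

*Step 2: combining the errors.* Apply Harris's inequality to the complements of the $E_i$, and use $1-sa\ge(1-a)^s$ for $s\in[0,1]$. The conditional probability of no error is at least $\exp(-c\tau\sum_{i\in S}x_i\epsilon^{k_i})$. Jensen's inequality over the lists yields
$$\mathbb P_S(\text{no error})\ge e^{-c\tau W},\qquad W=\sum_{i\in S}\sum_Nx_{i,N}\,\epsilon^{|N\cap S|}.$$
It remains to prove $cW\le1$.

*Step 3: general designs.* Form $S'\subseteq S$ by keeping each element independently with probability $1-\epsilon$. For $i\in S$ and $N\in\mathcal N_i$,
$$\Pr(i\in S',\ N\cap S'=\emptyset)=(1-\epsilon)\epsilon^{|N\cap S|}.$$
Hence $(1-\epsilon)W=\mathbb E\,\mathrm{cut}_x(S')\le1$.

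*Step 4: mutual designs with $\epsilon=1/2$.* We use the standard random-order proof of the Caro–Wei bound (Caro, 1979; Wei, 1981). Order $S$ uniformly at random, and let $I$ consist of the elements that precede all their neighbours in $S$. Then $I$ is independent, and $\Pr(i\in I)=1/(k_i+1)\ge2^{-k_i}$. Hence $W\le\mathbb E\sum_{i\in I}x_i\le1$.

For the variant $a_i=c\alpha x_i$, replace Step 2 by the union bound, which gives $\mathrm{FWER}\le c\alpha W\le\alpha$. ∎

### S2.2 Proof of Theorem 3.2

All expectations and norms are under $\mathbb P_\emptyset$.

*Step 1: conditional levels.* Let $\beta_i=\int_0^1D_i\,du_i$, a function of the other $p$-values and the seeds. Since $g_i$ is non-increasing, a set of length $\beta_i$ has $g_i$-mass at most $G_i(\beta_i)$. This conditional Neyman–Pearson step also appears in the containment bound of Dubey and Huo (2026a). With $f(b)=(1-(1-b)^\Delta)/\Delta$, Jensen's inequality gives
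$$\mathrm{Pow}_i\le\mathbb E\,G_i(\beta_i)=\mathbb E\,\psi_i(\Delta f(\beta_i))\le\widehat\psi_i\big(\Delta\,\mathbb Ef(\beta_i)\big).\tag{4}$$

*Step 2: errors that use no other null.* Fix $S$. For $i\in S$, put
$$A_i^S=\bigcup_{N\in\mathcal N_i:\,N\cap S=\emptyset}A_{i,N},\qquad \beta_i^S=\int_0^1\mathbf 1_{A_i^S}\,du_i\le\beta_i.$$
Let $Z=((u_j)_{j\notin S},\omega)$. The event $A_i^S$ is determined by $(u_i,Z)$. So under $\mathbb P_S$, given $Z$, these events are independent with probabilities $\beta_i^S$. Each of them is a false rejection, and $Z$ has the same law under $\mathbb P_S$ and $\mathbb P_\emptyset$. Each component of $Z$ enters at most $\Delta$ of the $\beta_i^S$. Validity and Finner's inequality therefore give
$$e^{-\tau}\le\mathbb E\prod_{i\in S}(1-\beta_i^S)\le\prod_{i\in S}\|1-\beta_i^S\|_\Delta.\tag{5}$$

*Part 1.* For any $[0,1]$-valued $\beta$,
$$\|1-\beta\|_\Delta=(1-\Delta\,\mathbb Ef(\beta))^{1/\Delta}\le e^{-\mathbb Ef(\beta)}.$$
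Thus (5) implies $\sum_{i\in S}\mathbb Ef(\beta_i^S)\le\tau$.

Order $\mathcal N_i$, and let $A'_{i,N}$ be $A_{i,N}$ with the earlier events removed. Put $\beta_{i,N}=\int_0^1\mathbf 1_{A'_{i,N}}\,du_i$. Then, pointwise,
$$\sum_N\beta_{i,N}=\beta_i,\qquad\sum_{N\cap S=\emptyset}\beta_{i,N}\le\beta_i^S.$$
Define $t_{i,N}=\mathbb E[\beta_{i,N}f(\beta_i)/\beta_i]$, with $0/0=0$. Then $t_i:=\sum_Nt_{i,N}=\mathbb Ef(\beta_i)\le1/\Delta$.

As $f$ is concave with $f(0)=0$, we have $\beta_i^Sf(\beta_i)/\beta_i\le f(\beta_i^S)$. Consequently,
$$\mathrm{cut}_t(S)\le\sum_{i\in S}\mathbb Ef(\beta_i^S)\le\tau$$
for every $S$. So $t\in\tau\mathcal P(\mathcal N)$, and (4) is the claimed bound.

*Part 2.* Now put $t_i=-\log\|1-\beta_i\|_\Delta$. If $I$ is independent, then $\beta_i^I=\beta_i$ for $i\in I$, so (5) gives $\sum_{i\in I}t_i\le\tau$. Also $\Delta\,\mathbb Ef(\beta_i)=1-e^{-\Delta t_i}$. Apply (4).

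*Part 3.* The map $s\mapsto\widehat\psi(1-e^{-\Delta s})$ is concave and non-decreasing, and $\sum_it_i\le\tau\chi_f(\Gamma)$. By part 2 and Jensen's inequality, $\Pi_K\le\widehat\psi(1-(1-a)^\Delta)$. This equals $G(a)$ by Lemma S1.1. ∎

### S2.3 Proof of Corollary 3.3

The substitution $a_i=1-e^{-t_i}$ identifies $\tau\mathcal P(\Gamma)$ with the feasible set defining $M$. Every feasible $a_i$ is at most $\alpha$, so $\rho_i(a_i)\ge\Delta$ whenever $a_i>0$. Theorem 3.2(2) and Lemma S1.1 then give $\mathrm{Pow}_i\le G_i(a_i)$ for some feasible $a$.

Conversely, at any feasible $a$ the sign rule is valid by Theorem 3.1. It has load $\Delta$ and power $G_i(a_i)\prod_{j\in N_i}\Phi(\theta_j)$. ∎

### S2.4 Proof of Theorem 3.5

Taking $S=\{i\}$ in (1) shows that $\mathcal P(\mathcal N)\subseteq[0,1]^K$. Both $\mathcal P(\mathcal N)$ and $\mathcal A_\alpha$ are closed under decreasing coordinates within $\mathbb R_+^K$.

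*Outer inclusion.* Take $t$ from Theorem 3.2(1), so that $t_i\le\tau$. For $\Delta\tau<1$, set
$$b_i=1-(1-\Delta t_i)^{1/\Delta}\le\frac{-\log(1-\Delta t_i)}\Delta\le\frac{t_i}{1-\Delta\tau}.$$
If $b_i=0$, then $\ell_i=0$. Otherwise, for small $\alpha$,
$$\rho_i(b_i)\ge g_i(b_i)\ge e^{\theta_-z_{b_i}-\theta_+^2/2}\ge\Delta,$$
and Lemma S1.1 gives $\ell_i\le b_i$. Since $\tau/(\alpha(1-\Delta\tau))=1+O(\alpha)$, the inclusion follows.

*Inner inclusion.* Given $x\in\mathcal P(\mathcal N)$, use linear gates with $\epsilon=1/z_\alpha$ and a private seed for each list. This procedure is valid and local, with load $\Delta$. By concavity of $s\mapsto1-e^{-s\tau}$,
$$(1-\epsilon)\alpha x_i\le a_i\le\alpha.$$
Lemma S1.2, with $z=z_\alpha$ and $\Theta=\theta_+/\theta_-^2$, gives
$$\ell_i\ge\alpha x_i\,(1-1/z_\alpha)\exp\big(-2d\Theta(\log z_\alpha)^2/z_\alpha\big)$$
for small $\alpha$. ∎

### S2.5 Proof of Corollary 3.6

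*Part 1.* Apply Theorem 3.5 with $d=\Delta=K$. By (3), uniformly for bounded $x$,
$$\sum_iw_iG(\alpha x_i)/G(\alpha)=w\cdot x+o(1).$$
This gives the first limit. For the second, take $w_i=1$ and use $KG(\alpha/K)/G(\alpha)\to1$.

*Part 2.* A block procedure is valid and is local for the disjoint union of its blocks $\mathcal B_b$. The polytope of that graph is $\{x\ge0:\sum_b\max_{i\in\mathcal B_b}x_i\le1\}$. On it, the maximum of $w\cdot x$ is $\max_b\sum_{i\in\mathcal B_b}w_i$.

There are finitely many partitions, so part 1 bounds the limit for block procedures by the largest weight of a clique of $\Gamma$. Spending all of $\alpha$ on such a clique attains this value, by part 1 applied to a complete graph.

Blocks therefore attain the optimum for every $w\ge0$ exactly when $\mathcal P(\Gamma)$ and the convex hull of the clique indicators have the same maximum in every non-negative direction. Both sets are compact, convex, and closed under decreasing coordinates in $\mathbb R_+^K$. So this happens exactly when they are equal, that is, when $\Gamma$ is perfect. ∎

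### S2.6 Proof of Theorem 3.7

*Step 1: in each class, $\sum_ix_i\le\kappa$ on $\mathcal P(\mathcal N)$.* These are classical extremal arguments.

A mutual design has maximum degree at most $d$, so its graph is the union of $d+1$ independent sets.

In a graph design, any $n$ vertices span at most $dn$ edges. Every subgraph thus has a vertex of degree at most $2d$, and greedy colouring gives $2d+1$ independent sets.

For a general design, include each index in $S$ independently with probability $p=1/(d+1)$. Then
$$1\ge\mathbb E\,\mathrm{cut}_x(S)\ge p(1-p)^d\sum_ix_i=\frac{d^d}{(d+1)^{d+1}}\sum_ix_i.$$

*Step 2: upper bound.* Since $\alpha\le\tau\le2\alpha$, condition (2) gives $y:=\Delta\kappa\tau/K\to0$. Theorem 3.2(1), Jensen's inequality and Step 1 give $\Pi_K\le\widehat\psi(y)$.

Put $b=1-(1-y)^{1/\Delta}$. Then $b\sim\kappa\tau/K$ and $b\ge\alpha/K$. As $m$ is increasing,
$$\rho(b)\ge\rho(\alpha/K)\,\frac{m(-z_{\alpha/K})}{m(-z_b)}.$$
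The last ratio is bounded away from zero, because $m(-z_a)\sim a\sqrt{2\log(1/a)}$ and $b=O(\alpha/K)$. By (2), eventually $\rho(b)\ge\Delta$. Lemma S1.1 now gives $\Pi_K\le G(b)$. Hence $\gamma\le\kappa+o(1)$, uniformly over the class.

*Step 3: designs admitting a constant weight $x_i=x\sim\kappa/K$.*

For mutual designs, use blocks of size $d+1$, the last possibly smaller. Take $x=1/\lceil K/(d+1)\rceil$.

For graph designs, use circles of size $2d+1$, deleting surplus positions from the last circle. Any two members of a circle are adjacent in $\Gamma$. So we may take $x=1/\lceil K/(2d+1)\rceil$. Both of these designs give gated rules with load $d$, which is eventually at most $\Delta$.

For general designs, choose a multiple $n$ of $d+1$ with $n\to\infty$ and $n\le\min(\Delta,\sqrt K)$. Form $\lfloor K/n\rfloor$ groups of size $n$. One seed per group splits it uniformly at random into blocks of size $d+1$, and each hypothesis lists its block-mates. The remaining hypotheses get the empty list. The load is at most $n$.

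Set $x_{i,N}=x\Pr(N_i=N)$. Consider a group containing $s\ge1$ elements of $S$, and put $p=(s-1)/(n-1)$. Its contribution to $\mathrm{cut}_x(S)$ is
$$xs\,\frac{\binom{n-s}d}{\binom{n-1}d}\le xs(1-p)^d\le x\big(1+(n-1)p(1-p)^d\big)\le x\Big(1+\frac n\kappa\Big),$$
since $\max_pp(1-p)^d=1/\kappa$. The remaining hypotheses contribute at most $xn$. Hence (1) holds with
$$x=(K/\kappa+K/n+n)^{-1}\sim\kappa/K.$$

*Step 4: attainment.* Apply Algorithm 1 to the designs of Step 3. It is valid by Theorem 3.1, and its common level satisfies $a\sim c\kappa\tau/K$.

For linear gates, take $\epsilon=1/z_{\alpha/K}$, so that $c\to1$ and $L^2/z_a\to0$. Lemma S1.2, with $\Theta=1/\theta_-$, gives $\ell_i\ge(1-o(1))a$ uniformly in $i$. Thus $\gamma\ge\kappa-o(1)$, matching Step 2.

For hard gates, $G(a)G(\epsilon)^d\le\Pi_K\le G(a)$. If $\theta\to\infty$ with $\epsilon$ fixed, Lemma S1.3 gives $\gamma\to c\kappa$. Here $c=1$ for the sign rule and $c=1-\epsilon$ otherwise. ∎
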